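# Tight Logarithmic Bounds for the School Bus Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the best additive guarantee for the school bus scheduling problem (SBSP). For a horizon of $T$ periods and at most $R$ routes per school, the randomized rounding algorithm of Zeng, Chopra and Smilowitz uses $O(\sqrt{R\cdot OPT\log T}+R\log T)$ buses beyond the optimum. We give a deterministic algorithm that exceeds their linear programming (LP) bound by at most $4R\log_2(T+1)$. A second algorithm exceeds it by $O(R\log(2R)\log(2+OPT/R))$, whatever the horizon. We also prove that the LP has an additive integrality gap of $\Omega(R\log T)$, and that no polynomial-time algorithm has error $o(R\log T)$ unless P = NP.

## 1. Introduction

A school district can shrink its bus fleet by giving its schools different start times, since one vehicle can then serve several routes in a morning. The choices are coupled, because all routes of a school must arrive shortly before its bell. This paper asks how close to the smallest fleet an efficient algorithm can come.

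**Problem 1 (School bus scheduling problem).** *Each school has a set of routes with known lengths, and a window length. Choose school start times and route arrival times from $\{1,\dots,T\}$ so that every route arrives within the window that ends when its school starts. A bus may serve any routes that do not overlap in time. Minimize the number of buses.*

Let $OPT$ be the optimal number of buses, $\mathcal S$ the set of schools, and $R$ the largest number of routes at one school. Zeng, Chopra and Smilowitz [18] introduce a time-indexed LP relaxation, whose value we denote by $z^*\le OPT$. Their main theorem says that randomized rounding uses at most

$$OPT+\sqrt{2R\ln(2T)\,OPT}+R\ln(2T) \tag{1}$$

buses with probability at least $1/2$. We know of no later improvement. The error in (1) grows with both the fleet and the horizon. We show that either dependence can be removed, but not both. Throughout, $\log$ has base 2.

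We make three contributions.

1. **An error independent of the fleet size.** A deterministic algorithm uses at most
$$z^*+\min\{4R\log(T+1),\ R+8R\log|\mathcal S|\}$$
buses (Theorem 1). This removes the square-root term from (1).

2. **An error independent of the horizon.** A second deterministic algorithm uses $z^*+O(R\log(2R)\log(2+z^*/R))$ buses (Theorem 2). When $R$ is bounded, which is the regime emphasized in [18], the error falls from $O(\sqrt{OPT\log T}+\log T)$ to $O(\log(2+\min\{T,OPT\}))$.

3. **Matching lower bounds.** The additive integrality gap is $\Omega(R\log T)$ (Theorem 3), and an error of smaller order is NP-hard to achieve (Theorem 4). The same instances give lower bounds of $\Omega(\log OPT)$ with constant $R$. So Theorem 1 is optimal up to a constant factor, and so is Theorem 2 for bounded $R$.

Section 2 discusses earlier work, and Section 3 recalls the relaxation. Sections 4 and 5 present the two algorithms. Section 6 proves the lower bounds, and Section 7 lists what remains open.

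## 2. Literature Review

We first describe work on the SBSP, and then the work in scheduling, packing and discrepancy on which our proofs draw.

### 2.1 School Bus Scheduling Problem

Swersey and Ballard [16] give integer programs for fixed school start times. Desrosiers et al. [6] and Fügenschuh [9] also optimize the start times, by column generation and by branch-and-cut. Bertsimas et al. [3] treat start times together with routing. The guarantee (1) is due to Zeng et al. [18], and we use their relaxation and their way of decomposing its solutions. The first arXiv version of [18] also contains a greedy 3-approximation for windows of length zero. The last step of our second algorithm is a greedy rule of the same kind.

### 2.2 Machine Scheduling, Bin Packing and Discrepancy

Our first algorithm adapts a known scheme: keep few enough constraints that a basic solution halves the number of fractional variables, and repeat. It appears in Karmarkar and Karp [11] for bin packing, in Bohus [4] for the discrepancy of permutations, and in Bansal and Kulkarni [2] for flow time.

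With one route per school, the SBSP is a bin packing problem in which the last item of a bin may overhang. For ordinary bin packing, Hoberg and Rothvoss [10] achieve error $O(\log OPT)$. A recent preprint [14] shows that the additive gap of the configuration LP is unbounded. Doron-Arad [7] proves additive hardness $\Omega(\log^* OPT)$, and Ripatti [15] proves a gap of $\Omega(\sqrt{\log OPT/\log\log OPT})$. Our second algorithm follows Fernandez de la Vega and Lueker [8] in rounding the large objects and adding the small ones greedily. The new difficulty is that a window ties long and short routes together.

Nested intervals are a standard source of lower bounds for machine minimization (Chuzhoy and Naor [5]). Newman et al. [13] prove a logarithmic lower bound for the discrepancy of three permutations, and Bansal et al. [1] use permutation discrepancy to obtain lower bounds for broadcast scheduling. Our lower bounds also encode a discrepancy problem, built on dyadic intervals. They do not depend on these results.

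## 3. Linear Programming Relaxation for the SBSP

### 3.1 Preliminaries

We use the model of [18], in which transition times are included in route lengths. School $s$ has route set $\mathcal R_s$ and integer window length $l_s\ge0$. Route $i$ has integer length $r_i\ge 1$. Write $[T]=\{1,\dots,T\}$. Intervals of periods are sets of consecutive integers.

We reverse time, so that windows constrain the starts of routes. A route that starts at $t_i\in[T]$ *runs* in periods $t_i,\dots,t_i+r_i-1$. A *placement* of school $s$ gives its routes start times in $[T]$, any two of which differ by at most $l_s$. The earliest of them can serve as the bell time. A *schedule* chooses one placement for each school.

The *load* of a period is the number of routes running in it. The number of buses needed equals the maximum load [6]. The load cannot increase after period $T$, so we may assume $r_i\le T$. We write

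$$A_s=\sum_{i\in\mathcal R_s}r_i,\qquad \rho_s=\max_{i\in\mathcal R_s}r_i .$$

As in [18], running times are measured against the size of the time-indexed formulation. Thus "polynomial" means polynomial in $T$ and the number of routes.

### 3.2 The Time-indexed Relaxation

Let $X_{i,t}$ and $Y_{s,t}$ be the fractions of route $i$ and school $s$ that have started by time $t$. They are nondecreasing in $t$, equal to 0 for $t\le0$, and equal to 1 for $t\ge T$. In these variables, the relaxation of formulation ILP2 of [18] is

$$
\begin{aligned}
z^*=\min\ & z\\
\text{s.t. }& X_{i,t}\le Y_{s,t}\le X_{i,t+l_s} && s\in\mathcal S,\ i\in\mathcal R_s,\ t\in[T],\\
& \textstyle\sum_i (X_{i,t}-X_{i,t-r_i})\le z && t\in[T].
\end{aligned}
$$

A *fractional schedule* $x$ gives each school a probability distribution on its placements. We write $x_p$ for the probability of placement $p$, and $f_x(t)$ for the expected load. Taking distribution functions turns any fractional schedule into an LP solution of value $\max_t f_x(t)$. The converse also holds.

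**Proposition 1 (Zeng et al. [18]).** *Fix an optimal LP solution. For $0<\alpha\le1$, let $p_s(\alpha)$ start each route $i\in\mathcal R_s$ at $\min\{t:X_{i,t}\ge\alpha\}$. Then $p_s(\alpha)$ is a placement. Taking $\alpha$ uniform gives a fractional schedule $x^*$ with load at most $z^*$.*

**Proof.** For $i,i'\in\mathcal R_s$ we have $X_{i,t}\le X_{i',t+l_s}$, so $i'$ starts at most $l_s$ periods after $i$. Route $i$ runs in period $t$ exactly when

$$X_{i,t-r_i}<\alpha\le X_{i,t}, \tag{2}$$

which gives the bound on the load. ∎

The support of $x^*$ has polynomial size. Every route runs within $[2T]$, so

$$\sum_{s}A_s\le 2Tz^*. \tag{3}$$

## 4. Iterated Rounding Algorithm for the SBSP

The algorithm holds the load fixed at a few checkpoints. The load of a placement changes by at most $2R$ in total over the horizon, and this limits the error between checkpoints.

For a fractional schedule $x$, let $\delta(x)$ be the size of its support minus the number of schools. Thus $x$ is a schedule exactly when $\delta(x)=0$. For a placement $p$, let $u_p(t)$ count its routes with $t_i=t$, and let $v_p(t)$ count those with $t_i+r_i=t$.

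> **Algorithm 1 (Iterated Rounding).** The input is a fractional schedule $x$.
>
> Step 1: if $\delta(x)=0$, return $x$.
>
> Step 2: let $P=\{p:0<x_p<1\}$ and $w(t)=\sum_{p\in P}\big((1-x_p)u_p(t)+x_pv_p(t)\big)$.
>
> Step 3: scan $t=1,\dots,T$, adding up $w(t)$. Whenever the sum exceeds $4R$, make $t$ a checkpoint and reset the sum to 0.
>
> Step 4: find a vertex $y$ of the polytope of fractional schedules that are supported within the support of $x$ and satisfy $f_y=f_x$ at every checkpoint. Replace $x$ by $y$ and go to Step 1.

**Proposition 2.** *In each iteration, $\delta(y)+1\le(\delta(x)+1)/2$, and $f_y(t)\le f_x(t)+4R$ for all $t\in[T]$.*

**Proof.** A school with $k\ge2$ placements in the support contributes $k$ to $|P|$ and $k-1$ to $\delta(x)$. Hence $\sum_t w(t)\le R|P|\le2R\,\delta(x)$, and there are fewer than $\delta(x)/2$ checkpoints. The polytope is defined by nonnegativity, one equation per school and one equation per checkpoint. The support of a vertex is no larger than the number of equations, so $\delta(y)<\delta(x)/2$. The first claim follows because $\delta$ is an integer.

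Let $e=f_y-f_x$. Placements outside $P$ keep their probabilities, and $-x_p\le y_p-x_p\le1-x_p$. Therefore

$$e(t)-e(t-1)=\sum_{p\in P}(y_p-x_p)\big(u_p(t)-v_p(t)\big)\le w(t).$$

The function $e$ vanishes at 0 and at each checkpoint. Summing from the last such point gives $e(t)\le4R$. ∎

**Theorem 1 (Optimality Gap of Algorithm 1).** *In deterministic polynomial time one can find a schedule with at most*

$$z^*+\min\{4R\log(T+1),\ R+8R\log|\mathcal S|\}$$

*buses. Moreover, for any set of $m\ge1$ schools, one can find a schedule of these schools whose load exceeds their load in $x^*$ by at most $R+8R\log m$ in each period of $[T]$.*

The bound is smaller than (1) as soon as $OPT\ge12R\ln(2T)$. Below that threshold the error in (1) is already $O(R\log T)$, and its constant can be better than ours. Our schedule uses only placements $p_s(\alpha)$. So Theorem 1, like (1), still holds when some start times are forbidden in the LP.

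**Proof of Theorem 1.** By Proposition 2, Algorithm 1 performs at most $\log(\delta(x)+1)$ iterations, and each adds at most $4R$ to any load. Each iteration multiplies the common denominator by the determinant of an integer matrix with entries at most $R$, so all numbers have polynomial length. It remains to choose the input. We have two choices and keep the better output.

For the first, apply Step 4 to $x^*$ with every period of $[T]$ as a checkpoint. These loads do not change, and $\delta\le T$.

For the second, take $m$ schools and draw $\alpha$ uniformly from $\{1/m,2/m,\dots,1\}$. By (2), the probability that a given route runs in a given period changes by at most $1/m$. There are at most $Rm$ routes, so each load grows by at most $R$. Now $\delta+1\le m^2$. ∎

## 5. A Horizon-free Algorithm for the SBSP

Few schools can have a long route, so Theorem 1 rounds those schools cheaply. We would like to insert the other schools greedily. The obstacle is that the rounded schools may also own many brief routes, and these can cut the idle time into pieces too small to use. We therefore choose a threshold at which such routes have little total length, and then move them aside.

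Let $Z=2+z^*/R$ and $\beta=1.001$. For each integer $j$, define

$$\lambda_j=T(2R)^{-j},\qquad G_j=RT+\sum_{s:\,\rho_s\le\lambda_j}A_s .$$

Call $j$ *regular* if $G_{j-k}\le\beta^kG_j$ and $G_{j+k}\ge\beta^{-k}G_j$ for all $k\ge0$. This is easy to test, since $G_j$ is constant for $j\le0$ and for $j>\log T$.

> **Algorithm 2 (Round, Rearrange and Insert).**
>
> Step 1: take the least regular $j\ge\log(16Z)$, and set $\lambda=\lambda_j$ and $G=G_j$. Call a school *long* if $\rho_s>\lambda$, and *short* otherwise. Let $m$ be the number of long schools. Set $E=R+8R\log(m+1)$ and $H=z^*+6E$.
>
> Step 2: schedule the long schools by the second part of Theorem 1. If there is no short school, stop.
>
> Step 3: rearrange this schedule by Proposition 4 below, with $L=\lfloor\lambda\rfloor$.
>
> Step 4: take the short schools in nonincreasing order of $\rho_s$. Call a period *full* if its current load is at least $H$. Start all routes of $s$ at the earliest $t\in[T]$ for which $[t,t+\rho_s-1]$ contains no full period. If there is no such $t$, fail.

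We use the following discrete form of the Hardy–Littlewood maximal inequality twice.

**Lemma 1.** *Let $\mu:\mathbb Z\to\mathbb R_{\ge0}$ have finite support and sum at most $M$, and let $h>0$. At most $M/h$ integers are left endpoints of intervals $J$ with $\sum_{t\in J}\mu(t)>h|J|$. The same holds for right endpoints.*

**Proof.** Take the smallest such integer together with one of its intervals. Then take the smallest such integer beyond that interval, and so on. The chosen intervals are disjoint, contain all the integers in question, and have total length at most $M/h$. ∎

**Proposition 3.** *We have $E=O(R\log(2R)\log Z)$ and*

$$W:=\sum_{s\text{ long}}\ \sum_{i\in\mathcal R_s}\min\{r_i,\lambda\}\le \frac{G}{200}.$$

**Proof.** Apply Lemma 1 to $\mu(k)=\ln(G_k/G_{k+1})$ with $h=\ln\beta$. By (3), $\mu$ sums to at most $\ln(2Z)$. So at most $2\ln(2Z)/\ln\beta$ integers are not regular, and $j=O(\log Z)$. By (3) again, $m\le2Tz^*/\lambda\le Z(2R)^{j+1}$. This bounds $E$.

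For $k\ge1$, consider the schools with $\lambda_{j-k+1}<\rho_s\le\lambda_{j-k}$. Each has $A_s>(2R)^{k-1}\lambda$, so it contributes at most $\min\{A_s,R\lambda\}\le2^{1-k}A_s$ to $W$. Their values $A_s$ sum to at most $G_{j-k}-G\le(\beta^k-1)G$. Thus

$$W\le G\sum_{k\ge1}2^{1-k}(\beta^k-1)=\frac{4(\beta-1)}{2-\beta}\,G\le\frac G{200}.\qquad ∎$$

For Step 3, fix an integer $L\ge1$ and call a route *brief* if $r_i\le L$. Cut $[T]$ into consecutive *cells* of $4L$ periods, leaving fewer than $4L$ periods at the end. Given a schedule, let $n_I$ be the number of non-brief routes that meet cell $I$. Let $\mu_I$ be the total length of the brief routes that meet $I$. Put

$$U_I=n_I+12\mu_I/L+2R.$$

**Proposition 4.** *A schedule with load at most $H$ can be rearranged in polynomial time so that the load is still at most $H$, every route moves by fewer than $4L$ periods, and the load is at most $U_I$ on the two middle quarters of every cell $I$. Here $U_I$ is computed from the original schedule.*

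**Proof.** Cells with $U_I>H$ or $\mu_I=0$ need no treatment. We treat the others one at a time. Treating $I$ will change only start times in $I$, will keep them in $I$, and will make no route run in a new period outside $I$. It therefore does not spoil cells already treated, and the original values $n_{I'}$ and $\mu_{I'}$ remain upper bounds for the other cells $I'$.

Let $h=3\mu_I/L$. Choose a period $a$ in the first quarter of $I$ such that:

- at most $h$ brief routes run in period $a$;
- for each $t\ge a$ in $I$, the brief routes starting in $[a,t]$ have total length at most $h(t-a+1)$.

Each condition excludes at most $\mu_I/h=L/3$ periods, the second by Lemma 1, so $a$ exists. Symmetrically, choose $b$ in the last quarter such that at most $h$ brief routes run in period $b$, and, for each $t\le b$ in $I$, the brief routes whose last period is in $[t,b]$ have total length at most $h(b-t+1)$.

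Call a brief route *inner* if it runs entirely within $[a,b]$. For each school $s$ with an inner route, let $d_s$ be the latest start time among all its routes. We move routes in two passes.

*Schools with $d_s\le b$.* Take them in nondecreasing order of $d_s$. Let $\tau_s\ge a$ be the first period in which at most $h$ of the inner routes already handled in this pass are running. Start all inner routes of $s$ at $\tau_s$. Also move to $\tau_s$ every other route of $s$ that starts after $\tau_s$.

The inner routes handled before $s$ originally started in $[a,d_s]$. Their total length is therefore at most $\min\{h(d_s-a+1),\mu_I\}$. More than $h$ of them run in each period of $[a,\tau_s-1]$. Hence $\tau_s\le d_s$ and $\tau_s\le a+L/3$.

After the move, each route of $s$ either starts at $\tau_s$ or keeps an earlier original start time. Since $\tau_s\le d_s$, this is a placement. Since $\tau_s\le a+L/3$, the inner routes stay within $[a,b]$. The other moved routes gain only periods in $[\tau_s,d_s]$.

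The times $\tau_s$ are nondecreasing. So the load of the inner routes handled before $s$ is nonincreasing from $\tau_s$ on, and is at most $h$ there. The inner routes of this pass therefore have load at most $h+R$.

*Schools with $d_s>b$.* Take their inner routes one by one, in nonincreasing order of last period. Let each end in the latest period $t\le b$ in which at most $h$ routes already handled in this pass are running. By the mirror image of the argument above, no route moves earlier, and these routes have load at most $h+1$. They still start before $d_s$, so the windows are respected.

No load outside $[a,b]$ has increased. Any brief route that now meets $[a,b]$ and is not inner ran in period $a$ or $b$ before the two passes. So the load on $[a,b]$ is at most

$$n_I+2h+(h+R)+(h+1)\le U_I\le H.$$

Finally, $[a,b]$ contains the two middle quarters of $I$. ∎

**Proposition 5.** *Let $g$ be the load after Step 3. Suppose that Step 4 fails at school $s$, and let $\Lambda$ be the total length of the routes it has inserted. Then*

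$$\Lambda\ge\sum_{t\in[T]}\max\Big\{0,\ H-\max_{t\le t'<t+\rho_s}g(t')\Big\}.$$

**Proof.** Each inserted school starts at time 1 or directly after a full period, since otherwise it could have started one period earlier. Full periods stay full.

Fix $t\in[T]$, and let $t'\ge t$ be the first full period at the moment of failure. Then $t'<t+\rho_s$, and no inserted route starts in $[t+1,t']$. At least $H-g(t')$ inserted routes run in period $t'$, and all of them therefore run in period $t$. Now sum over $t$. ∎

**Theorem 2 (Optimality Gap of Algorithm 2).** *Algorithm 2 runs in deterministic polynomial time, never fails, and uses at most*

$$z^*+O\big(R\log(2R)\log(2+z^*/R)\big)$$

*buses.*

The constant is absolute, and the route and window lengths are arbitrary. Unlike Theorem 1, this theorem needs all start times in $[T]$ to be available, as they are in Problem 1.

**Proof of Theorem 2.** Let $g_0$ be the load after Step 2. Then $g_0\le z^*+E\le H$, so Proposition 4 applies. Step 4 adds at most $R$ routes at a time, and only in periods that are not full. The final load is thus at most $H+R\le z^*+7E$. By Proposition 3, it suffices to rule out failure.

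We first bound the capacity used by the long schools. Since $L\le T/(16Z)$ and $H\le3EZ$,

$$4LH\le ET. \tag{4}$$

The routes of short schools have total length $G-RT$. In $x^*$ they end before period $T+L$, so at most $Lz^*$ of this length lies outside $[T]$. The load of the long schools in $x^*$ therefore sums over $[T]$ to at most $z^*T-(G-RT)+Lz^*$. Rounding adds at most $ET$. Using (4) and $R\le E$, we get

$$\sum_{t\in[T]}g_0(t)\le(H-3E)T-G. \tag{5}$$

In Step 3, only a route that ran past $T$ can increase its number of periods in $[T]$. There are at most $H$ such routes, and each gains fewer than $4L$ periods. By (4) and (5),

$$\sum_{t\in[T]}g(t)\le HT-G. \tag{6}$$

Suppose that Step 4 fails at $s$, where $\lambda_{j+k+1}<\rho_s\le\lambda_{j+k}$ and $k\ge0$. The insertion order and the regularity of $j$ give

$$\Lambda\le G-G_{j+k+1}\le(1-\beta^{-k-1})G. \tag{7}$$

*Case $k\ge1$.* For $t\le t'<t+\rho_s$, the difference $g(t')-g(t)$ is at most the number of routes of long schools that start in $[t+1,t+\rho_s-1]$. Summed over $t$, this number is at most $\rho_sRm$. Moreover,

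$$\rho_sRm\le2^{-k}\lambda m\le2^{-k}W.$$

Proposition 5 and (6) give $\Lambda\ge G-2^{-k}W$. This contradicts (7), because $W<G/2$ and $\beta<2$.

*Case $k=0$.* Here $\rho_s\le L$. If $t$ lies in the second quarter of a cell, then $[t,t+\rho_s-1]$ lies in its two middle quarters. Propositions 4 and 5 give

$$\Lambda\ge L\sum_I(H-U_I).$$

A non-brief route covers all but at most two of the cells it meets. A brief route meets at most two cells. Hence, if the long schools have $N$ non-brief routes, and brief routes of total length $B$, then

$$4L\sum_IU_I\le\sum_{t\in[T]}g_0(t)+8LN+96B+2RT .$$

We have $LN+B\le W$, and the cells cover at least $T-4L$ periods. By (4) and (5),

$$4\Lambda\ge(T-4L)H-\big((H-3E)T-G\big)-96W-2RT\ge G-96W\ge G/2 .$$

This contradicts (7), which gives $\Lambda\le G/1000$. ∎

## 6. Lower Bounds for the SBSP

We first show that the SBSP can simulate a class of systems of linear inequalities. Both lower bounds then follow by choosing a suitable system. Every window in this section has length zero, and no start time is forbidden.

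### 6.1 Encoding Interval Systems

A *$V$-interval system*, for $V\ge1$, is a list of inequalities

$$\sum_{j=1}^n\phi_j(u)\,\xi_j\le b(u),\qquad u\in[D],$$

where $b$ is integer-valued and each $\phi_j$ is a sum of at most $V$ functions $\pm\mathbf 1_J$, with $J\subseteq[D]$ an interval. The *violation* of $\xi$ is $\max_u\big(\sum_j\phi_j(u)\xi_j-b(u)\big)$.

**Proposition 6.** *Given a $V$-interval system, one can construct an integer $K$ and an SBSP instance with $R=2V+1$ and $T=8D$, in time polynomial in $n$, $D$, $V$ and $\max_u|b(u)|$, such that:*

1. *A solution $\xi\in[0,1]^n$ gives $z^*\le K$, and a solution $\xi\in\{0,1\}^n$ gives $OPT\le K$.*
2. *If a schedule has maximum load $K+e$, then $e\ge0$ and some $\xi\in\{0,1\}^n$ has violation at most $(3V+3)e$.*

**Proof.** Add $n$ further variables, with $\phi_{n+1}=\dots=\phi_{2n}=0$. For $j\in[2n]$ write

$$\phi_j(u)=\sum_{k=1}^V\big(\mathbf 1[u\ge\alpha_{jk}]-\mathbf 1[u\ge\alpha'_{jk}]\big),\qquad \alpha_{jk},\alpha'_{jk}\in[D+1].$$

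Unused terms have $\alpha_{jk}=\alpha'_{jk}$. The instance has three kinds of schools.

*Choice schools.* School $j\in[2n]$ has routes of lengths $2D+\alpha_{jk}-1$ and $D+\alpha'_{jk}-1$ for each $k\in[V]$, and one route of length $T-D-1$. Let $f_j^0$ be its load when it starts at time 1, and $f_j^1$ its load when it starts at time $D+1$. In both cases it finishes before period $T$.

In period $2D+u$, with $u\in[D]$, delaying the start from 1 to $D+1$ changes the loads of the three kinds of routes by $\mathbf 1[u\ge\alpha_{jk}]$, $1-\mathbf 1[u\ge\alpha'_{jk}]$ and 0, respectively. Every route has length at least $D$. Hence

$$f_j^0(D)=R,\qquad f_j^1(D)=0,\qquad f_j^1(2D+u)-f_j^0(2D+u)=\phi_j(u)+V. \tag{8}$$

Define a capacity $c$ on $[4D]$ by

$$c(D)=Rn,\qquad c(2D+u)=\sum_{j=1}^{2n}f_j^0(2D+u)+Vn+b(u)\quad(u\in[D]),$$

and $c(t)=2Rn$ for all other $t$.

*Filler schools.* Consider each $t$ with $2\le t\le4D$.

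- If $c(t)<c(t-1)$, add $c(t-1)-c(t)$ schools, each with one route of length $T-t$. Their *intended* start time is $t$.
- If $c(t)>c(t-1)$, add $c(t)-c(t-1)$ schools, each with two routes, of lengths $t-1$ and $T-1$. Their intended start time is 1.

Let $F$ be the load of the fillers at their intended times. Then $F+c$ is constant on $[4D]$, and we let $K$ be its value. Note that $K=F(4D)+2Rn>0$. Also, $F$ is constant on $[4D,T-1]$, and $F(T)=0$.

*Blocking schools.* Add $K$ schools, each with one route of length $T$.

For part 1, set $\xi_{n+j}=1-\xi_j$, so that $\sum_{j\le2n}\xi_j=n$. Start choice school $j$ at $D+1$ with probability $\xi_j$, and at 1 otherwise. By (8), the load of the choice schools is at most $c$ on $[4D]$. It never exceeds $2Rn$. Start the fillers at their intended times and the blocking schools at $T$. The total load is then at most $K$.

For part 2, note that the $K$ blocking routes run in period $T$ in every schedule. So $e\ge0$, and at most $e$ other schools have a route running in period $T$. Call these schools exceptional.

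A non-exceptional filler starts no later than its intended time. Its longest route has length at least $4D$, so its load on $[4D]$ is at least its intended load. A non-exceptional choice school starts no later than $D+1$. Put $\xi_j=0$ if choice school $j$ starts in $[D]$, and $\xi_j=1$ otherwise. If $j$ is not exceptional, its load is at least $f_j^{\xi_j}$ from period $D$ on.

The exceptional schools have at most $Re$ routes. So for $D\le t\le4D$,

$$\sum_{j=1}^{2n}f_j^{\xi_j}(t)\le K+e-F(t)+Re=c(t)+(R+1)e.$$

At $t=D$, this and (8) give $R\,(n-\sum_j\xi_j)\le(R+1)e$. Hence $V(n-\sum_j\xi_j)\le(V+1)e$. At $t=2D+u$ we then obtain

$$\sum_j\phi_j(u)\xi_j-b(u)\le V\Big(n-\sum_j\xi_j\Big)+(R+1)e\le(3V+3)e.\qquad ∎$$

Since the windows have length zero, replacing each route by $q$ copies in the same school multiplies $R$, $z^*$ and $OPT$ by exactly $q$.

### 6.2 Integrality Gap

Halving $[2^k]$ repeatedly produces $2^k-1$ dyadic intervals with at least two elements. Let $\eta_j$ be the Haar function of the $j$th interval: it equals $+1$ on the left half, $-1$ on the right half, and 0 elsewhere. For any reals $\theta_j$,

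$$\max_{u\in[2^k]}\sum_j\theta_j\eta_j(u)\ge k\min_j|\theta_j|. \tag{9}$$

To see this, descend from the whole interval, always entering a half on which the current term is nonnegative.

**Theorem 3 (Integrality Gap).** *For all integers $k,q\ge1$, there is an instance with $T=2^{k+3}$, $R=5q$ and $|\mathcal S|=T^{O(1)}$ such that*

$$OPT\ge z^*+\frac{R(\log T-4)}{90}.$$

**Proof of Theorem 3.** Use the 2-interval system with $D=2^k$, $\phi_j=\eta_j$ and $b=\lceil\frac12\sum_j\eta_j\rceil$. The vector with all entries $1/2$ solves it. By (9) with $\theta_j=\xi_j-1/2$, every binary vector has violation at least $(k-1)/2$. Proposition 6 gives $z^*\le K$ and $OPT\ge K+(k-1)/18$. Now take $q$ copies of each route. ∎

### 6.3 Hardness of Approximation

Theorem 3 leaves open whether another method could come closer to $OPT$. To exclude this, we modify the Haar system so that its right-hand side follows the average $x$ of the bits. It can then be satisfied exactly when $x$ is 0 or 1, but has logarithmic violation when $x$ is far from both. It therefore acts as a Boolean variable.

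**Theorem 4 (Hardness).** *There is an absolute constant $\kappa>0$ with the following property. For every fixed $q\ge1$, given an instance with $R=33q$ and an integer $B$, it is NP-hard to distinguish*

$$OPT\le B\qquad\text{from}\qquad OPT>B+\kappa R\log(T|\mathcal S|).$$

*This holds even when $T$ is written in unary.*

**Proof of Theorem 4.** We reduce from satisfiability with three literals per clause and at most four occurrences of each variable, which is NP-complete (Tovey [17]). Let the formula have $N\ge3$ variables, and put $k=\lceil\log N\rceil$ and $M=2^{k+1}$.

Let $\sigma=\sum_j\eta_j$, with $\sigma(0)=0$. Let $\psi^+(u)$ and $\psi^-(u)$ be the total rise and the total fall of $\sigma$ on $[0,u]$. These functions are nondecreasing and integer-valued, and $\sigma=\psi^+-\psi^-$. Each $\eta_j$ rises by at most 2 and falls by at most 2, so $0\le\psi^\pm\le M$.

Give each Boolean variable its own bits $\xi_1,\dots,\xi_M$, and write $Q(a)=\sum_{j\le a}\xi_j$. Impose on them

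$$2Q(a)=Q(\min\{2a,M\})+Q(\max\{2a-M,0\}),\qquad a\in[M], \tag{10}$$

$$\sum_{j<2^k}\eta_j(u)\xi_j\le Q(\psi^+(u))-Q(\psi^-(u)),\qquad u\in[2^k]. \tag{11}$$

Define the *weight* of the positive literal of this variable as $Q(M)$, and that of its negative literal as $M-Q(M)$. For each clause, require that its three weights sum to at least $M$.

Write (10) as two families of inequalities, and list each family consecutively. For nondecreasing $\psi$, the coefficient of $\xi_j$ in $Q(\psi(u))$ is $\mathbf 1[\psi(u)\ge j]$, which is the indicator of an interval. Each bit therefore needs at most eight signed intervals for (10), four for (11) and four for the clauses. We have a 16-interval system of size polynomial in $N$.

*Satisfiable formulas.* Set all bits of each variable to its truth value $x\in\{0,1\}$. Then $Q(a)=xa$, so (10) holds and both sides of (11) equal $x\sigma(u)$. The clause constraints also hold.

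*Unsatisfiable formulas.* Suppose that a binary vector has violation $\gamma<k/12$. Fix a variable, and put $x=Q(M)/M$ and $\Delta(a)=Q(a)-xa$. Then $\Delta(0)=\Delta(M)=0$.

The two arguments on the right of (10) sum to $2a$, and one of them is 0 or $M$. Hence $2|\Delta(a)|\le\gamma+\max_{a'}|\Delta(a')|$ for every $a$. It follows that $|\Delta|\le\gamma$ everywhere. Now (11) gives

$$\sum_{j<2^k}(\xi_j-x)\eta_j(u)\le3\gamma\qquad\text{for all }u\in[2^k].$$

By (9), $k\min\{x,1-x\}\le3\gamma<k/4$. So $x<1/4$ or $x>3/4$. Declare the variable true in the second case.

Every false literal then has weight below $M/4$. Some clause has three false literals, and its constraint is violated by more than $M/4>k/12$. This is a contradiction. So every binary vector has violation at least $k/12$.

By Proposition 6 with $V=16$, we have $OPT\le K$ for satisfiable formulas and $OPT\ge K+k/612$ for unsatisfiable ones. Both $T$ and $|\mathcal S|$ are polynomial in $N$, so $\log(T|\mathcal S|)=O(k)$. Taking $q$ copies of each route and $B=qK$ completes the proof. ∎

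Since $OPT\le R|\mathcal S|$, Theorems 1–4 combine as follows.

**Corollary 1 (Tight Bounds).** *Consider instances with at most $R$ routes per school. For $R\ge5$, the worst additive integrality gap is $\Theta(R\log T)$ as $T\to\infty$. For fixed $R\ge5$, as a function of the optimum, it is $\Theta(\log OPT)$. Unless P = NP, the same two statements hold for $R\ge33$ for the least additive error achievable in polynomial time.*

## 7. Discussion

The time-indexed relaxation of [18] is accurate to within a logarithmic number of buses, and a schedule of that quality can be found deterministically. Unless P = NP, no other efficient method improves the worst-case order $R\log T$.

Three questions remain. We do not know whether the factor $\log(2R)$ in Theorem 2 is needed when $R$ grows. Our lower bounds do not cover the smallest values of $R$, and the case $R=1$ is closely related to the open problem of the additive gap for bin packing. Finally, we have neither optimized the constants, which are large in Theorem 2, nor tested the algorithms numerically. Algorithm 1 solves only logarithmically many additional linear programs, so it is the natural candidate for such a study.
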